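# Maximum Likelihood Complex-Valued Robust Chinese Remainder Theorem for Nested Moduli: A Fast Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the maximum likelihood estimate (MLE) of a complex number from noisy remainders modulo $L$ Gaussian integers, defined by weighted least squares in the circular distance. Li, Sun, Liao, and Xia showed that $2L$ candidates suffice when all pairs of moduli have the same greatest common divisor (gcd). We obtain the same count for moduli that are *nested* and *aligned*. Nested moduli form groups and subgroups to any height $h$, each with its own gcd; they are aligned if these gcds are real multiples of one another. After preprocessing the moduli, the algorithm takes $O(hL\log L)$ arithmetic operations. When the noise variances are part of the input, dropping either hypothesis makes the problem NP-hard. For nested moduli that are not aligned, we give an algorithm with $L^{O(2^h)}$ operations, whose exponent is optimal up to a constant factor under the exponential time hypothesis. We also extend the known robustness condition, as a sufficient condition, to all aligned moduli.

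## I. Introduction

The Chinese remainder theorem (CRT) recovers a number from its remainders, but a slight perturbation of one remainder can change the answer completely. The robust CRT avoids this by using moduli with common factors [1], [2]. The literature distinguishes two types of such redundancy. In the first type, the moduli are $M\Gamma_1,\ldots,M\Gamma_L$ with pairwise coprime $\Gamma_i$, so that every pair has gcd $M$. In the second type, different pairs have different gcds.

For the first type, the maximum likelihood estimate (MLE) is well understood. For real numbers it is found among $L$ candidates [3]. Gaussian integer moduli arise in multi-channel modulo samplers [4], and for them Li, Sun, Liao, and Xia [5] developed the MLE complex-valued CRT (C-CRT). Assuming that $M$ and $\prod_i\Gamma_i$ are real, they find the MLE from $2L$ candidates with $8L^2$ multiplications, and they characterize the errors for which it is robust. Both algorithms depend on a single common remainder modulo $M$, which does not capture the redundancy of the second type.

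For the second type, the multi-stage robust CRT [6] decodes groups of moduli separately and then combines the results. Robust reconstruction with general matrix moduli is treated in [7], and its multi-stage form in [8]. The exact tradeoff between range and bounded integer errors is obtained in [9]. These works give worst-case guarantees and do not maximize the likelihood. For general real moduli, the MLE can be written as a closest lattice point problem in dimension $L-1$ [10]. General algorithms for that problem take exponential time, although polynomial algorithms exist for special lattices [11]–[13]. We know of no earlier polynomial-time MLE for grouped moduli with arbitrary group gcds and variances.

In this paper, we give such an algorithm and show that its two hypotheses are needed. There are four results.

1. For nested and aligned moduli of any height $h$, the MLE is found from at most $2L$ candidates in $O(hL\log L)$ operations (Theorem 2). The setting of [5] is the case $h=1$. The algorithm applies to all aligned moduli, in particular to all real integer moduli, with an explicit candidate count that may be larger.
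2. For nested moduli that are not aligned, $L^{O(2^h)}$ operations suffice (Theorem 3).
3. The subset condition of [5] extends to a sufficient condition for robustness for all aligned moduli (Theorem 4).
4. With the variances as part of the input, the exponent in Theorem 3 has the optimal order under the exponential time hypothesis (ETH), and the problem is NP-hard for nested moduli of unbounded height (Theorem 5). It is also NP-hard when one real modulus is added to real moduli of the first type (Theorem 6).

Thus, for nested moduli, the complex problem is harder than the real one unless P = NP. This difference does not appear for the first type.

Several tools are borrowed. Sorting and sweeping breakpoints on one circle is familiar from the lattice $A_n^*$ [11] and from circular means [14]. Lower envelopes of parabolas with equal curvature are used in [15], and their planar analogues are power diagrams [16]. The additivity of breakpoint counts under sums and minima also underlies the formula bounds in [17]. Our contribution is to make these tools work across different periods, and to prove the matching lower bound in the plane.

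Section II defines the moduli and the estimation problem. Section III gives the algorithms, Section IV treats robustness, and Section V contains the lower bounds. The longer proofs are in the Appendix.

*Notations*: $\mathrm i=\sqrt{-1}$, and $\mathbb Z[\mathrm i]$ is the ring of Gaussian integers. The conjugate of $y$ is $y^*$, and $\langle x,y\rangle=\mathrm{Re}(xy^*)$. Equalities between gcds or least common multiples (lcms) hold up to the units $\pm1,\pm\mathrm i$. For $m\neq0$, put
$$\mathcal F_m=\{m(a+b\mathrm i):0\le a,b<1\},\qquad \|z\|_m=\min_{k\in\mathbb Z[\mathrm i]}|z-km|.$$
The circular distance $\|z\|_m$ is 1-Lipschitz in $z$ and is at most $|m|/\sqrt2$.

## II. Nested Moduli and Problem Description

### A. Basic Concepts

Let $m_1,\ldots,m_L$, $L\ge2$, be nonzero Gaussian integers with gcd $M$ and lcm $\lambda$, and let $g_{ij}=\gcd(m_i,m_j)$ for $i\ne j$. We use the general CRT [18], which is valid in every principal ideal domain: a system $n\equiv c_i\pmod{m_i}$ with $c_i\in\mathbb Z[\mathrm i]$ is solvable if and only if $g_{ij}\mid c_i-c_j$ for all $i\neq j$, and its solution is unique modulo $\lambda$.

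A *grouping tree* is a rooted tree with leaves $1,\ldots,L$ in which every internal node has at least two children. We identify a node with the set of leaves below it. The root is denoted by $o$. The height $h$ is the largest number of edges from $o$ to a leaf, so $h\le L-1$.

**Definition 1:** A grouping tree is a *gcd tree* if its internal nodes have labels $g_v$ such that $g_{ij}=g_v$ whenever $v$ is the smallest node containing $i$ and $j$. The moduli are *nested* if they have a gcd tree. They are *aligned* if every $g_{ij}/M$ is a positive integer up to a unit.

Moduli of the first type are aligned and nested with $h=1$. For more examples, take any grouping tree, give its nonroot nodes pairwise coprime nonzero Gaussian integers $\gamma_v$, and put
$$m_i=M\prod_{v\ni i,\ v\ne o}\gamma_v .$$
These moduli are nested. They are aligned if $\gamma_v$ is real at every internal nonroot node, while $M$ and the leaf factors may be complex. Divisor chains $m_1\mid m_2\mid\cdots\mid m_L$ are also nested.

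For any grouping tree, define
$$p_v=\operatorname{lcm}\{g_{ij}:i\in v,\ j\notin v\},\qquad P_v=\operatorname{lcm}\{p_c:c\text{ is a child of }v\},$$
where $p_o=1$ and $P_v$ is defined for internal nodes. It follows directly that
$$p_{\{i\}}\mid m_i,\qquad p_v\mid P_v. \tag{1}$$
The next two properties are proved in Appendix A.

**Property 1:** The moduli are nested if and only if, for all distinct $i,j,k$, two of $g_{ij},g_{ik},g_{jk}$ are equal. A gcd tree can then be found in polynomial time.

**Property 2:** A grouping tree is a gcd tree if and only if $p_c=P_v$ for every internal node $v$ and every child $c$ of $v$. In that case $P_v=g_v$.

### B. Problem Description

An unknown $N\in\mathcal F_\lambda$ is observed through
$$\tilde r_i\equiv N+\Delta_i\pmod{m_i},\qquad i=1,\ldots,L.$$
The errors $\Delta_i$ are independent circular complex Gaussian variables with variance $\sigma_i^2$ in each real coordinate. Put $w_i=\sigma_i^{-2}$ and
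$$F(z)=\sum_{i=1}^L w_i\|z-\tilde r_i\|_{m_i}^2 . \tag{2}$$
Following [3], [5], we call a minimizer $\hat N$ of $F$ in $\mathcal F_\lambda$ an *MLE*. This criterion retains the largest term of each wrapped Gaussian density. Equivalently, it maximizes the likelihood jointly over $N$ and the folding integers. All results below concern exact minimization of (2).

An *operation* is an arithmetic operation, a comparison, or a rounding. Quantities that depend only on the moduli and the tree, such as gcds and Bézout coefficients, are computed beforehand in polynomial time. A compatible system of congruences can then be solved in $O(L)$ operations. In statements about running time and hardness, the weights and the coordinates of the remainders are rational, and they are given in binary together with the moduli.

## III. MLE C-CRT for Grouped Moduli and Its Fast Algorithm

We first express the MLE by a recursion over a grouping tree. We then evaluate this recursion for aligned moduli, and finally for arbitrary nested moduli.

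### A. Recursion over the Groups

Each group passes a function to its parent, rather than a single estimate. Put $W_v=\sum_{i\in v}w_i$ and define, from the leaves upward,
$$H_{\{i\}}(x)=w_i|x-\tilde r_i|^2,\qquad H_v(x)=\sum_{c\text{ child of }v}f_c(x),\qquad f_v(x)=\min_{t\in p_v\mathbb Z[\mathrm i]}H_v(x-t). \tag{3}$$
At an internal node, $H_v$ is periodic under $P_v\mathbb Z[\mathrm i]$, so the last minimum exists. Expanding (3) gives
$$H_o(x)=\min_{t_v\in p_v\mathbb Z[\mathrm i]\ (v\ne o)}\ \sum_{i=1}^Lw_i|x-u_i-\tilde r_i|^2,\qquad u_i=\sum_{v\ni i,\ v\neq o}t_v . \tag{4}$$

**Theorem 1:** For any moduli and any grouping tree, $\min F=\min H_o=\min f_o$. Suppose that $x$ minimizes $H_o$ and that $(t_v)$ attains (4) at $x$. Then the system $n\equiv-u_i\pmod{m_i}$ is solvable, and $x+n$, reduced modulo $\lambda$, is an MLE.

*Proof:* Restrict (4) to $t_{\{i\}}\in m_i\mathbb Z[\mathrm i]$ and to $t_v=0$ at internal nodes, which is allowed by (1). This shows that $H_o\le F$.

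Next, $u_i-u_j$ is a signed sum of the $t_v$ over nodes containing exactly one of $i,j$. For each such node, $g_{ij}\mid p_v$. Hence $n$ exists by the general CRT, and
$$F(x+n)\le\sum_iw_i|x-u_i-\tilde r_i|^2=\min H_o\le\min F.$$
Finally, $\min f_o=\min H_o$ by (3). ∎

### B. Fast Algorithm for Aligned Moduli

A finite set $\mathcal A$ of pairs $(a,\mu)$ is a *$(W,P)$-list* for a function $E$ if
$$E(x)=\min_{(a,\mu)\in\mathcal A}\big(a+W\|x-\mu\|_P^2\big).$$
We call $a$ the cost and $\mu$ the center. The definition is used both on the real line and in the complex plane.

If $p\mid P$, then $\min_{t\in p\mathbb Z[\mathrm i]}\|x-t-\mu\|_P=\|x-\mu\|_p$, and similarly on the line. By (1),
$$\text{a }(W_v,P_v)\text{-list for }H_v\text{ is a }(W_v,p_v)\text{-list for }f_v. \tag{5}$$
Passing to a smaller period therefore adds no entries, however large $P_v/p_v$ is. On the line, taking sums adds none either.

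**Proposition 1:** Let functions $E_c$ on $\mathbb R$ have $(W_c,P)$-lists of sizes $n_c$, where $W_c,P>0$ and $n=\sum_cn_c\ge2$. Then $E=\sum_cE_c$ has a $(\sum_cW_c,P)$-list of size at most $n$. It can be computed in $O(n\log n)$ operations.

*Proof:* The function $E_c$ is the lower envelope of the parabolas $a+W_c(x-\mu-kP)^2$, $k\in\mathbb Z$. Any two of them differ by an affine function, so the set on which one is lowest is an interval. This interval is bounded because $E_c$ is bounded, and increasing $k$ by one translates it by $P$. Hence $E_c$ has between $1$ and $n_c$ breakpoints modulo $P$.

Let $x_1<\cdots<x_{n'}$ be the breakpoints of all the $E_c$ in $(0,P]$, and put $x_{n'+1}=x_1+P$. Then $n'\le n$. On $[x_j,x_{j+1}]$, each $E_c$ equals one of its parabolas. The sum of these parabolas has the form
$$Q_j(x)=a_j+\Big(\sum_cW_c\Big)(x-\mu_j)^2 .$$
We have $Q_j\ge E$ on all of $\mathbb R$, with equality on $[x_j,x_{j+1}]$. Since $E$ has period $P$, the translates of $Q_j$ by $P\mathbb Z$ have the same property on the translated intervals. These intervals cover $\mathbb R$, so the pairs $(a_j,\mu_j)$ form a list for $E$.

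To compute it, reduce the given centers to $[0,P)$. On $[0,2P]$, only $k\in\{-1,0,1,2\}$ is needed. After subtracting $W_cx^2$, the function $E_c$ is there the lower envelope of $4n_c$ lines, which is found by sorting their slopes and scanning once. Then sort all breakpoints and sweep through them. Whenever one $E_c$ changes parabola, update the coefficients of the sum in $O(1)$ operations. ∎

For aligned moduli, the ratios $|P_v/p_c|$ are positive integers. Define
$$K_{\{i\}}=1,\qquad K_v=\sum_{c\text{ child of }v}\left|\frac{P_v}{p_c}\right|K_c,\qquad K=K_o . \tag{6}$$

**Theorem 2:** Let the moduli be aligned, and let the weights be arbitrary positive numbers.

1. For any grouping tree of height $h$, an MLE is obtained by selecting the best of at most $K$ candidates in each of two real coordinates. The whole computation takes $O(hK\log K)$ operations.
2. We have $K\ge L$, with equality exactly for gcd trees. Thus, for nested and aligned moduli with a gcd tree of height $h$, at most $2L$ candidates and $O(hL\log L)$ operations suffice.

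*Proof:* Dividing $z$, the remainders, and the moduli by $M$ divides $F$ by $|M|^2$. We may therefore assume that all $g_{ij}$, $p_v$, and $P_v$ are positive integers. Then $p_v\mathbb Z[\mathrm i]=p_v\mathbb Z+\mathrm ip_v\mathbb Z$. By induction, every function in (3) is a function of $\mathrm{Re}\,x$ plus a function of $\mathrm{Im}\,x$, and each summand obeys the real version of (3). We treat the real parts and keep the same notation.

We claim that $f_v$ has a $(W_v,p_v)$-list of size at most $K_v$. At a leaf, take $\{(0,\mathrm{Re}\,\tilde r_i)\}$. At an internal node $v$, replace each entry $(a,\mu)$ of each child $c$ by
$$(a,\mu+kp_c),\qquad 0\le k<P_v/p_c .$$
This gives a $(W_c,P_v)$-list for $f_c$. Proposition 1 yields a list for $H_v$ of size at most $K_v$, and (5) proves the claim.

The candidates are the entries of the list for $H_o$. The center of an entry of least cost minimizes $H_o$.

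To recover the shifts, pass this center to the children of the root and continue downward. When node $v$ receives a point $x$, scan its list for an entry $(a,\mu)$ and a shift $t_v\in p_v\mathbb Z$ with $f_v(x)=a+W_v(x-t_v-\mu)^2$. Since
$$f_v(x)\le H_v(x-t_v)\le a+W_v(x-t_v-\mu)^2,$$
this shift is optimal in (3). Pass $x-t_v$ to the children of $v$. Doing the same for the imaginary parts gives shifts that attain (4), and Theorem 1 gives an MLE.

Node $v$ costs $O(K_v\log K)$ operations. By (6), the numbers $K_v$ at any one depth sum to at most $K$. This proves part 1. Also by (6), $K\ge L$, with equality exactly when every ratio $|P_v/p_c|$ is $1$. Part 2 now follows from Property 2. ∎

**Example 1:** Take the moduli
$$60(1+2\mathrm i),\quad 60(1-2\mathrm i),\quad 40(2+3\mathrm i),\quad 40(2-3\mathrm i).$$
Then $g_{12}=60$, $g_{34}=40$, and the other gcds equal $M=20$. Let $w_i=1$, $N=0$, and $(\Delta_1,\ldots,\Delta_4)=(16,-15,0,1)$. Without rescaling by $M$, the lists for the real parts are as follows.

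| Node $v$ | $P_v$ | Entries $(a,\mu)$ for $H_v$ |
|---|---|---|
| $\{1,2\}$ | 60 | $(480.5,\ 0.5)$, $(420.5,\ 30.5)$ |
| $\{3,4\}$ | 40 | $(0.5,\ 0.5)$, $(760.5,\ 20.5)$ |
| $o$ | 20 | $(481,\ 0.5)$, $(521,\ 5.5)$, $(521,\ 15.5)$ |

The MLE is $0.5$, which is the mean of the errors. Decoding the group $\{1,2\}$ on its own would select the entry of cost $420.5$, which has wrong folding integers. Thus applying the MLE of [5] stage by stage does not give the MLE of the whole system.

**Comparison with the algorithm in [5]:** For $h=1$, Theorem 2 recovers the $2L$ candidates of [5] without requiring $M$ or $\prod_i\Gamma_i$ to be real. The sweep reduces the cost from $8L^2$ multiplications to $O(L\log L)$ operations. The larger gain comes for $h\ge2$. Suppose that the moduli form $n\geq 2$ pairs whose gcds are $M$ times distinct rational primes, and that all other gcds equal $M$. A direct search over one common period corresponds to the tree of height one, for which $K\ge n2^n$. The gcd tree gives $K=2n$.

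### C. Nested Moduli That Are Not Aligned

When the labels have different arguments, the corresponding square lattices are rotated against one another. The two coordinates no longer separate, and we use lists with complex centers.

**Theorem 3:** For any nested moduli with a gcd tree of height $h$ and any positive weights, an MLE can be computed in $L^{O(2^h)}$ operations.

*Proof:* Let the children $c$ of $v$ have lists of sizes $n_c$. By Property 2, all of them have period $g_v$. Reduce their centers to $\mathcal F_{g_v}$. On this square, only nine translates of each center are needed. Thus $f_c(x)-W_c|x|^2$ is there the minimum of at most $9n_c$ affine functions. The regions on which these functions are lowest are convex polygons. By Euler's formula, they are separated by at most $27n_c$ edges.

The lines through these edges, taken over all children, cut the square into $O((\sum_cn_c)^2)$ cells. On each cell, every $f_c$ equals one paraboloid. The sum of these paraboloids is at least $H_v$ everywhere and equals $H_v$ on that cell. As in Proposition 1, these sums form a list for $H_v$. It is computable in a number of operations polynomial in $\sum_cn_c$, and its size satisfies
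$$n_v\le C\Big(\sum_cn_c\Big)^2$$
for an absolute constant $C\ge1$.

By (5), the same list serves for $f_v$. Since $Cn_v\le(\sum_cCn_c)^2$, induction gives $Cn_v\le(C|v|)^{2^{h_v}}$, where $h_v$ is the height of the subtree at $v$. The minimizer and the shifts are recovered as in Theorem 2. ∎

**Remark 1:** In both algorithms, each entry comes from completing the square in $\sum_{i\in v}w_i|x-u_i-\tilde r_i|^2$, or in one coordinate of it, for Gaussian integers $u_i$ of polynomial bit length. For rational data, the running times therefore exceed the operation counts by at most a fixed polynomial in the input length.

## IV. Robust Estimation for General Moduli

We now ask when the MLE uses the correct folding integers. For $y\in\mathbb C^L$ and a nonempty set $\mathcal V\subseteq\{1,\ldots,L\}$, put
$$W_{\mathcal V}=\sum_{i\in\mathcal V}w_i,\qquad \bar y_{\mathcal V}=\frac1{W_{\mathcal V}}\sum_{i\in\mathcal V}w_iy_i .$$
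The subscript is omitted for the full set. Define
$$V(y)=\sum_iw_i|y_i-\bar y|^2=\frac1W\sum_{i<j}w_iw_j|y_i-y_j|^2 \tag{7}$$
and
$$\Lambda=\{u\in\mathbb Z[\mathrm i]^L:g_{ij}\mid u_i-u_j\text{ for all }i\ne j\}.$$

Adapting the term from [5], we call the MLE *error preserving* if every minimizer of $\sum_iw_i|z-k_im_i-\tilde r_i|^2$ over $z\in\mathbb C$ and $k_i\in\mathbb Z[\mathrm i]$ has the residuals
$$z-k_im_i-\tilde r_i=\bar\Delta-\Delta_i,\qquad i=1,\ldots,L.$$
Then $\hat N\equiv N+\bar\Delta\pmod\lambda$. In particular, $\hat N-N=\bar\Delta$ whenever $N+\bar\Delta\in\mathcal F_\lambda$. The usual Voronoi criterion takes the following form.

**Proposition 2:** For any moduli, the MLE is error preserving if and only if $V(\Delta+u)>V(\Delta)$ for every nonconstant $u\in\Lambda$.

*Proof:* Write $\tilde r_i+k_im_i=N+\Delta_i+u_i$, where $u_i$ ranges over $m_i\mathbb Z[\mathrm i]$. Minimizing over $z$ gives the value $V(\Delta+u)$ and the residuals $\bar\Delta+\bar u-\Delta_i-u_i$. These are the required residuals exactly when $u$ is constant. By the general CRT, $\Lambda$ consists of these vectors $u$ plus constant Gaussian integer vectors. Adding a constant vector does not change $V$. ∎

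For aligned moduli, running Theorem 2 on the data $\Delta$ computes $\min_{u\in\Lambda}V(\Delta+u)$. This decides the criterion except for ties, which lie on countably many hyperplanes and have probability zero.

We next give explicit conditions. Let $\mathcal S=\{a+b\mathrm i:|a|,|b|<1/2\}$. For a nonempty proper subset $\mathcal V$, let
$$G_{\mathcal V}=\frac{1}{W_{\mathcal V}W_{\mathcal V^c}}\sum_{i\in\mathcal V,\ j\notin\mathcal V}w_iw_j\left|\frac{g_{ij}}M\right|\ \ge1 .$$

**Theorem 4:**

1. For any moduli, the MLE is error preserving if $\Delta_i-\Delta_j\in g_{ij}\mathcal S$ for all $i\ne j$.
2. For aligned moduli, it is error preserving if
$$\bar\Delta_{\mathcal V}-\bar\Delta_{\mathcal V^c}\in MG_{\mathcal V}\,\mathcal S \tag{8}$$
for every nonempty proper subset $\mathcal V$. Conversely, error preservation implies (8) for each $\mathcal V$ such that the gcds $g_{ij}$ with $i\in\mathcal V$, $j\notin\mathcal V$ are all equal.

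*Proof:* In part 1, zero is the unique point of $g_{ij}\mathbb Z[\mathrm i]$ nearest to $\Delta_i-\Delta_j$. Replacing $\Delta$ by $\Delta+u$ therefore strictly increases every pairwise term of (7) with $u_i\ne u_j$, and it leaves the other terms unchanged.

In part 2, rescale so that $M=1$ and the $g_{ij}$ are positive integers. Both $V$ and $\Lambda$ split into real and imaginary parts. It thus suffices to consider real $\Delta$ and a nonconstant real $u\in\Lambda$. If $u_i>u_j$, then $u_i-u_j\ge g_{ij}$. With $\mathcal V_t=\{i:u_i>t\}$, (7) gives
$$\begin{aligned}
W\big(V(\Delta+u)-V(\Delta)\big)
&\ge\sum_{i,j:\ u_i>u_j}w_iw_j(u_i-u_j)\big(g_{ij}+2(\Delta_i-\Delta_j)\big)\\
&=\sum_{t}W_{\mathcal V_t}W_{\mathcal V_t^c}\big(G_{\mathcal V_t}+2(\bar\Delta_{\mathcal V_t}-\bar\Delta_{\mathcal V_t^c})\big),
\end{aligned}$$
where $t$ runs over the integers with $\min_i u_i\le t<\max_i u_i$. The equality holds because a pair with $u_i>u_j$ is separated by exactly $u_i-u_j$ of the sets $\mathcal V_t$. Every summand is positive by (8).

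For the converse, let $g$ be the common gcd across $\mathcal V$, and let $\varepsilon$ be a unit. The vector $u$ equal to $\varepsilon g$ on $\mathcal V$ and to $0$ elsewhere lies in $\Lambda$. Proposition 2 and (7) give
$$|g|^2+2\langle\varepsilon g,\bar\Delta_{\mathcal V}-\bar\Delta_{\mathcal V^c}\rangle>0.$$
The four choices of $\varepsilon$ yield (8). ∎

For moduli of the first type, $G_{\mathcal V}=1$ and the converse applies to every $\mathcal V$. This is the necessary and sufficient subset condition of [5, Theorem 6]. For other moduli, (8) need not be necessary. In Example 1 it fails for $\mathcal V=\{1\}$, although the MLE is error preserving.

## V. Complexity Lower Bounds

We now show that neither hypothesis of Theorem 2, part 2, can be dropped unless P = NP. The instances use large moduli and widely differing variances. They give no lower bound for equal variances or for typical noise.

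### A. Nested Moduli without Alignment

In the plane, the list for a sum can be as large as the product of the two lists. Reduction modulo a rotated lattice can then place the new centers along a line, so that the multiplication repeats at the next level. The following proposition, proved in Appendix B, uses this effect to compute sums of sets.

**Proposition 3:** Let $k=2^d\ge2$, and let $B_1,\ldots,B_k$ be nonempty finite sets of integers. In time polynomial in their total length, with an exponent independent of $k$, one can construct nested moduli with a gcd tree of height $d+1\le\log_2L$, rational weights and remainders, and a rational number $C$ such that
$$\min F<C+\tfrac14\ \text{ if }0\in B_1+\cdots+B_k,\qquad \min F>C+1\ \text{ otherwise}.$$

The ETH asserts that, for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\varepsilon n})$. By [19], it implies the same assertion with $n$ the number of clauses.

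**Theorem 5:** Let the weights be part of the input.

1. Computing an MLE is NP-hard for nested moduli with a gcd tree of height at most $\log_2L$.
2. Under the ETH, there are constants $\delta>0$ and $h_0$ with the following property. For each fixed $h\ge h_0$, no algorithm computes an MLE for all nested moduli of height $h$ in time $O(I^{\delta2^h})$, where $I$ is the input length.

*Proof:* Subset Sum asks whether some of the positive integers $a_1,\ldots,a_\nu$ sum to a given positive integer $T$. For part 1, apply Proposition 3 to the sets $\{0,a_j\}$ and $\{-T\}$, padded with copies of $\{0\}$ to a power of two. Evaluating $F$ at an MLE decides the instance.

Part 2 uses the standard splitting argument for $k$-SUM; compare [20]. The usual reduction from 3-SAT to Subset Sum produces linearly many numbers, each of linear bit length. Hence the ETH gives an $\varepsilon>0$ such that Subset Sum with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\varepsilon\nu})$.

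Put $k=2^{h-1}$ and split the numbers evenly into $k$ blocks. Let $B_j$ consist of the subset sums of block $j$, and subtract $T$ from $B_1$. For fixed $k$, constructing the instance and evaluating $F$ take time $2^{C_0\nu/k}\operatorname{poly}(\nu)$, where $C_0$ is an absolute constant. The same bound holds for $I$. The assumed algorithm would take time $2^{2C_0\delta\nu}\operatorname{poly}(\nu)$. Choosing $\delta=\varepsilon/(4C_0)$, and $h_0$ so that $C_0/k\le\varepsilon/2$ for $h\geq h_0$, gives a contradiction. ∎

With Theorem 3 and Remark 1, this shows that the best exponent at height $h$ is $\Theta(2^h)$ under the ETH.

### B. Aligned Moduli without Nesting

**Theorem 6:** With the weights as part of the input, computing an MLE is NP-hard even when the remainders are real and the moduli consist of pairwise coprime positive integers together with their product.

The proof is in Appendix C. The result is in the spirit of Lagarias's hardness theorem for simultaneous Diophantine approximation [21].

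## VI. Conclusion

The $2L$-candidate MLE C-CRT extends from moduli with one common gcd to all nested and aligned moduli, at a cost of $O(hL\log L)$ operations. For these moduli, as for all aligned moduli, a subset condition on the errors guarantees robustness. With arbitrary variances, removing either hypothesis makes the problem NP-hard, and for nested moduli of height $h$ the optimal exponent is $\Theta(2^h)$ under the ETH. We leave open the complexity for equal variances and a closed-form necessary and sufficient robustness condition for $h\ge2$.

## Appendix

### A. Proof of Properties 1 and 2

**Property 1:** Suppose that there is a gcd tree, and let $v$ be the smallest node containing $i,j,k$. One of these leaves, say $k$, lies in a child of $v$ containing neither of the others. Then $g_{ik}=g_{jk}=g_v$.

For the converse, observe that two equal gcds in a triple divide the third. Let $\rho=\min_{i\ne j}|g_{ij}|$, and write $i\sim j$ if $i=j$ or $|g_{ij}|>\rho$. The least absolute value in each triple occurs at least twice, so $\sim$ is an equivalence relation. It has at least two classes.

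If $|g_{ij}|=|g_{ik}|=\rho$, one of these two gcds belongs to an equal pair in the triple. It therefore divides the other, and $g_{ij}=g_{ik}$. The graph joining indices in different classes is connected, so all gcds between classes are equal. Use this gcd as the root label, take the classes as children, and repeat within each class. This builds a gcd tree in polynomial time. ∎

**Property 2:** In a gcd tree, the label of a node divides every modulus below it, and hence every label below it. For a child $c$ of $v$, the number $p_c$ is the lcm of the labels of $v$ and its ancestors. Thus $p_c=g_v=P_v$.

Conversely, suppose that $p_c=P_v$ throughout. Applying (1) along the path from $v$ to a leaf $i\in v$ gives $P_v\mid m_i$. Let $v$ be the smallest node containing $i$ and $j$, and let $c$ be its child containing $i$. Then $P_v\mid g_{ij}$ and $g_{ij}\mid p_c=P_v$, so $g_{ij}=P_v$. ∎

### B. Proof of Proposition 3

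Put $S=1+\sum_j\max_{s\in B_j}|s|$. Take a complete binary tree of height $d$. Call its $k$ lowest nodes *terminal*, and assign $B_1,\ldots,B_k$ to them. The leaves that carry the moduli will be attached below the terminal nodes, with total weight one at each. Accordingly, let $W_v$ be the number of terminal nodes in the subtree at $v$, and let $B_v$ be the sum of their sets.

*Step 1: Parameters.* From the root downward, we assign Gaussian integers $p_v,b_v,\ell_v$ and an integer $q_v$ such that
$$p_v\mid\ell_v,\qquad b_v\equiv1\pmod2,\qquad q_v=-\langle b_v,\ell_v\rangle . \tag{9}$$
At the root, take $(p_o,b_o,\ell_o,q_o)=(1,1,-2,2)$. For a nonterminal node $v$ with children $c,c'$, put
$$b_c=b_v,\qquad q_c=q_v,\qquad b_{c'}=b_v+W_v\ell_v,\qquad q_{c'}=W_v|\ell_v|^2-q_v . \tag{10}$$
Since $W_v$ is even, both $b_c$ and $b_{c'}$ are congruent to $1$ modulo $2$, and in particular they are nonzero. Let
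$$R=|p_v|^2+S\big(|b_c|^2+|b_{c'}|^2+|q_c|+|q_{c'}|\big).$$

Take the least rational prime congruent to $1$ modulo $4$ that has not been used before and does not divide $|b_cb_{c'}|^2$. Let $\pi_v$ be one of its Gaussian prime factors, and let $\gamma_v$ be the least power of $\pi_v$ with $|\gamma_v|\ge10kR$. Set
$$g_v=p_v\gamma_v,\qquad p_c=p_{c'}=g_v .$$

Every residue class modulo $\gamma_v$ contains a rational integer, because $\gamma_v$ is a power of a split prime. Moreover, $b_c$, $b_{c'}$, and $|p_v|^2$ are invertible modulo $\gamma_v$. Hence there are rational integers $\tau,\tau'\in[0,|\gamma_v|^2)$ for which $\gamma_v$ divides both
$$\ell_c=\ell_v+\tau\,\mathrm ib_c|p_v|^2\qquad\text{and}\qquad \ell_{c'}=-\ell_v+\tau'\,\mathrm ib_{c'}|p_v|^2 .$$
Both numbers are also divisible by $p_v$, and hence by $g_v$. Since $\langle b,\mathrm ib\rangle=0$ and $\langle b_{c'},\ell_v\rangle=q_{c'}$, both children satisfy (9).

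*Step 2: Model functions.* Put $\eta_v=q_v-|b_v|^2/W_v$, and define
$$\phi_v(x,s)=W_v|x|^2-2s\langle b_v,x\rangle+q_vs^2=W_v\left|x-\frac{sb_v}{W_v}\right|^2+\eta_vs^2,$$
$$\Phi_v(x)=\min_{s\in B_v,\ t\in p_v\mathbb Z[\mathrm i]}\phi_v(x-t,s).$$
We claim that every nonterminal node satisfies
$$\Phi_v(x)=\min_{t\in p_v\mathbb Z[\mathrm i]}\big(\Phi_c(x-t)+\Phi_{c'}(x-t)\big). \tag{11}$$

The right side is the minimum of $\phi_c(x-t,s)+\phi_{c'}(x-t',s')$ over $s\in B_c$, $s'\in B_{c'}$, and $t,t'\in p_v\mathbb Z[\mathrm i]$ with $t\equiv t'\pmod{g_v}$. For either child, the centers $sb/W$ have absolute value at most $R$, and $|\eta|s^2\le R^2$. Choosing $t=t'$ with $|x-t|\le|p_v|\le R$ gives a value at most $4kR^2+2R^2$. If $t\ne t'$, the inequality $|y|^2+|y'|^2\ge|y-y'|^2/2$ shows that the value is at least
$$\tfrac12(|g_v|-2R)^2-2R^2\ge30k^2R^2 .$$
So the minimum has $t=t'$.

By (10), for every $y\in\mathbb C$,
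$$\phi_c(y,s)+\phi_{c'}(y,s')=W_v|y-s'\ell_v|^2-2(s+s')\langle b_v,y\rangle+q_v(s^2-s'^2).$$
By (9), $\langle b_v,y\rangle=\langle b_v,y-s'\ell_v\rangle-q_vs'$. Substitution gives
$$\phi_c(y,s)+\phi_{c'}(y,s')=\phi_v(y-s'\ell_v,\ s+s').$$
Since $s'\ell_v\in p_v\mathbb Z[\mathrm i]$ and $B_v=B_c+B_{c'}$, this proves (11).

*Step 3: Terminal labels.* Index the terminal nodes by $j=1,\ldots,k$. Choose $n_j\in\{1,\ldots,k\}$ successively so that the numbers $\beta_j=n_jb_jp_j^*$ are distinct. Let $X$ be the least integer that is at least $S$, $k$, and every $|p_j|$, $|b_j|$, $|\eta_j|$. Put
$$D=10^4X^3\prod_{v\text{ nonterminal}}|\gamma_v|^2\prod_{j<l}|\beta_j-\beta_l|^2,\qquad \gamma_j=1+D\beta_j,\qquad g_j=p_j\gamma_j .$$
Each $\gamma_j$ is coprime to $D$. A prime dividing both $\gamma_j$ and $\gamma_l$, $j\neq l$, would divide $D(\beta_j-\beta_l)$, and hence $D$. Thus the factors $\gamma$ of all nodes are pairwise coprime.

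Every leaf below terminal node $j$ will have modulus $g_j$, which is the product of these factors along the path from the root to $j$. The result is a gcd tree with labels $g_v$. By Property 2, our numbers $p_v$ agree with those of Section II. We also have
$$g_j=A_j\tilde b_j,\qquad A_j=Dn_j|p_j|^2,\qquad \tilde b_j=b_j+p_j/A_j . \tag{12}$$

*Step 4: Leaves.* Fix a terminal node and omit its index. Put $\tilde q=\eta+|\tilde b|^2$. The function
$$\psi(\xi)=\min_{s\in B}(\tilde qs^2-2s\xi),\qquad \xi\in\mathbb R,$$
is concave and piecewise linear. Its slopes lie in $[-2S,2S]$, and its breakpoints have the form $\tilde q(s+s')/2$ with $s,s'\in B$. Hence it has a representation with rational coefficients
$$\psi(\xi)=\alpha+\theta\xi-\sum_{e=1}^n\kappa_e|\xi-\xi_e|,$$
where $0\le n<|B|$, $\kappa_e>0$, $\sum_e\kappa_e\le2S$, $|\theta|\le2S$, and $|\xi_e|\le|\tilde q|S$. Define
$$\omega_e=\frac{\kappa_e}A,\qquad y_e=\frac{\xi_e\tilde b}{|\tilde b|^2},\qquad \omega_0=1-\sum_{e=1}^n\omega_e,\qquad y_0=-\frac1{\omega_0}\Big(\frac{\theta\tilde b}2+\sum_{e=1}^n\omega_ey_e\Big).$$
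For each $e\ge1$, attach a leaf with weight $\omega_e$ and remainder $y_e+g/2$. Attach two more leaves, each with weight $\omega_0/2$ and remainder $y_0$. Remainders may be reduced modulo $g$ without changing $F$. At this node,
$$H(x)=\omega_0\|x-y_0\|_g^2+\sum_{e=1}^n\omega_e\|x-y_e-g/2\|_g^2 .$$

The choice of $D$ gives
$$\tfrac12\le|\tilde b|\le2X,\qquad |\tilde q|\le5X^2,\qquad \sum_{e\ge1}\omega_e\le10^{-3},\qquad |g|\ge5000X^3 .$$
Hence $|y_e|\le14X^3$ for $0\le e\le n$. In particular, all the numbers $|y_e|$, $|p|$, and $|s\tilde b|$ with $s\in B$ are at most $|g|/100$.

Let $|x|\le|g|/4$. Then $\|x-y_0\|_g=|x-y_0|$. For $e\ge1$, a point of $g/2+g\mathbb Z[\mathrm i]$ nearest to $x-y_e$ is $g/2$ or $-g/2$. By (12),
$$\|x-y_e-g/2\|_g^2=|x-y_e|^2+\frac{|g|^2}4-A\,\big|\langle\tilde b,x\rangle-\xi_e\big| .$$
Since $\sum_{e\ge0}\omega_e=1$ and $\sum_{e\ge0}\omega_ey_e=-\theta\tilde b/2$, we obtain on this disk
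$$H(x)=C'+|x|^2+\psi(\langle\tilde b,x\rangle)=C'+\min_{s\in B}\big(|x-s\tilde b|^2+\eta s^2\big), \tag{13}$$
where $C'=\sum_{e\ge0}\omega_e|y_e|^2+(1-\omega_0)|g|^2/4-\alpha$.

On every coset of $p\mathbb Z[\mathrm i]$, both $H$ and the last expression in (13) attain their minima in this disk. For the last expression, a minimizer lies within $|p|$ of some $s\tilde b$. For $H$, the coset contains a point with $|x|\le|p|$, where
$$H(x)\le(|g|/50)^2+|g|^2/2000<|g|^2/1000.$$
On the other hand, $\|x\|_g>|g|/4$ implies $H(x)\ge\omega_0(0.24|g|)^2>|g|^2/100$. Since $H$ has period $g$ and $p\mid g$, a minimizer can be translated into the disk.

It follows that
$$f(x)=C'+\min_{s\in B}\big(\|x-s\tilde b\|_p^2+\eta s^2\big).$$
The function $\Phi$ is the same minimum with $b$ in place of $\tilde b$. By (12) and the properties of $\|\cdot\|_p$,
$$|f(x)-C'-\Phi(x)|\le2|p|\,S\,|\tilde b-b|\le2S/D\qquad\text{for all }x. \tag{14}$$

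*Step 5: The minimum.* Let $C$ be the sum of the constants $C'$ over the terminal nodes. By (3) and (11), the functions $f_v$ and $\Phi_v$ obey the same recursion. Uniform errors add under sums and do not grow under minima. Thus (14) gives
$$|f_o(x)-C-\Phi_o(x)|\le2Sk/D<\tfrac14 .$$
Also,
$$\min\Phi_o=\Big(2-\frac1k\Big)\min_{s\in B_o}s^2,$$
which is $0$ if $0\in B_o$ and is at least $3/2$ otherwise. Theorem 1 gives the asserted bounds on $\min F$. Every terminal node has at least two leaves, so $L\ge2^{d+1}$.

*Step 6: Size of the construction.* Let $Y_v=\max\{S,k,|p_v|,|b_v|,|\ell_v|\}\geq 2$. The choice of $\pi_v$ excludes at most $k+O(\log Y_v)$ rational primes. By the prime number theorem for the progression $1$ modulo $4$, the norm $|\pi_v|^2$ is polynomial in $k+\log Y_v$. So $\pi_v$ can be found by trial. The integers $\tau,\tau'$ are found by the Euclidean algorithm.

The formulas of Step 1 give $Y_c,Y_{c'}\le Y_v^{C_1}$ for an absolute constant $C_1$. Therefore
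$$\log Y_v\le C_1^{\,d}\log(Sk)=k^{O(1)}\log(Sk)$$
at every node. The number $D$ is a product of $O(k^2)$ integers of polynomial length. All weights, remainders, and constants in Step 4 are consequently rational numbers, or complex numbers with rational coordinates, of polynomial length, and they are computable in polynomial time. ∎

### C. Proof of Theorem 6

Take a Subset Sum instance $a_1,\ldots,a_\nu,T$, and put $Q=1+T+\sum_ia_i$. For $1\le i\le\nu$, let $m_i$ be the least power of the $i$th prime that is at least $8\nu Q$. Of two consecutive integers, at least one is coprime to $m_i$. We can therefore choose an integer $c_i$ coprime to $m_i$ with $|c_i-m_ia_i/Q|\le1$.

Put $P=\prod_{i=1}^\nu m_i$. By the CRT, there is an integer $m_0\in(P,2P]$ with
$$m_0c_i\frac P{m_i}\equiv1\pmod{m_i},\qquad i=1,\ldots,\nu. \tag{15}$$
Then $m_0,m_1,\ldots,m_\nu$ are pairwise coprime. With $J=1+\sum_{i=1}^\nu m_i$, use the following data, which are computable in polynomial time.

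| Modulus | Remainder | Weight |
|---|---|---|
| $m_0$ | $0$ | $16Q^2J^2$ |
| $m_i$, $1\le i\le\nu$ | $1/2$ | $1$ |
| $m_0P$ | $m_0PT/Q$ | $(m_0P)^{-2}$ |

All data are real, so $F$ attains its minimum on $\mathbb R$. Write a real point as $m_0y+\xi$ with $y\in\mathbb Z$ and $|\xi|\le m_0/2$. The terms of $F$ other than the one with modulus $m_0$ have total Lipschitz constant at most $J$. Hence
$$F(m_0y+\xi)\ge F(m_0y)+16Q^2J^2\xi^2-J|\xi|\ge F(m_0y)-\frac1{64Q^2}. \tag{16}$$
Moreover,
$$F(m_0y)=\sum_{i=1}^\nu\left\|m_0y-\tfrac12\right\|_{m_i}^2+\left\|\frac yP-\frac TQ\right\|_1^2 .$$
The $i$th summand equals $1/4$ if $m_0y\equiv0$ or $1\pmod{m_i}$, and it is at least $9/4$ otherwise.

Every pattern $\epsilon\in\{0,1\}^\nu$ occurs as the residues of $m_0y$ for some $y$. For any such $y$, (15) gives $y/P\equiv\sum_i\epsilon_ic_i/m_i\pmod1$. Thus
$$\left\|\frac yP-\frac1Q\sum_i\epsilon_ia_i\right\|_1\le\sum_{i=1}^\nu\frac1{m_i}\le\frac1{8Q}.$$

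If some subset sums to $T$, then $\min F\le\nu/4+1/(64Q^2)$. Otherwise, $\sum_i\epsilon_ia_i-T$ is always a nonzero integer of absolute value less than $Q$. In that case $F(m_0y)\ge\nu/4+49/(64Q^2)$ for every integer $y$, and (16) gives $\min F\ge\nu/4+48/(64Q^2)$. Evaluating $F$ at an MLE distinguishes the two cases. ∎
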